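# The Price of a Missing Gate: Exact State Dimension for Selecting and Memorizing a Real Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Mao, Zhang and Long proposed that a recurrent network can reconcile feature selection with feature memorization either by gating or by enlarging its state. We determine the exact exchange rate when the flagged feature is a vector of $k$ real numbers. LSTM, GRU and PRU need state dimension $k$. Vanilla RNN needs exactly
$$k+\lceil k/R\rceil ,$$
where $R$ is the number of distinct ratios of slopes of its activation function. This is $\lceil 3k/2\rceil$ for ReLU and for the usual piecewise-linear substitute for tanh, but only $k+1$ for tanh itself. The constant-factor gap is already present at a fixed mean-square error independent of $k$. If a later flag may overwrite the stored vector, the dependence on the activation disappears: Vanilla RNN needs exactly $2k$ dimensions, while the gated models still need $k$.

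## 1 Introduction

In the Flagged-1-Bit (F1B) test of Zhu et al. [1], a recurrent network reads a stream of bits, one of which carries a flag. A linear classifier must recover that bit from the final state. Gated networks do this with one state dimension. The solution given in [1] for Vanilla RNN uses two: a loading neuron and a memorization neuron.

With a single bit, "two instead of one" is ambiguous. Does the missing gate cost one neuron, or does it double the network? In other words, **how many memorization neurons can share one loading neuron?**

To answer this, we let the flag mark a vector in $[-1,1]^k$. The answer depends on an arithmetic property of the activation function. List its slopes, including zero, and let $R$ be the number of distinct finite ratios between them. Then one loading neuron can serve $R$ memorization neurons. No network does better, whether or not its neurons have such separate roles. Table 1 gives the consequences.

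**Table 1.** Least state dimension for a flagged vector in $[-1,1]^k$. Every entry is exact for all $k\ge1$.

| Model | One flag | Overwriting |
|---|---|---|
| LSTM, GRU, PRU | $k$ | $k$ |
| Vanilla RNN, tanh | $k+1$ | $2k$ |
| Vanilla RNN, sigmoid with slopes $0,\frac12,1$ | $\lceil 5k/4\rceil$ | $2k$ |
| Vanilla RNN, hard tanh or ReLU | $\lceil 3k/2\rceil$ | $2k$ |

It is common, as in [1], to analyze tanh networks by substituting the hard tanh. On this task the two activations need the same dimension for $k\le2$ and different dimensions for every $k\ge3$.

Section 4 states the results and explains the mechanism. The proofs are in Section 5 and the Supplementary Material.

## 2 Recurrent Neural Networks

At time $t$ a network receives a vector $x_t\in\mathbb R^k$ and a flag $f_t\in\{0,1\}$, and updates its state $s_t\in\mathbb R^K$. Superscripts index coordinates.

**Vanilla RNN** with activation $\phi$ has the state update
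$$s_t=\phi(Us_{t-1}+Wx_t+wf_t+b).$$
We call $\phi$ a *sigmoid* if it is continuous and non-decreasing, tends to $\pm1$ at $\pm\infty$, and is continuously differentiable outside a finite set. Examples are tanh and the hard tanh $g(z)=\max(-1,\min(1,z))$. An activation is *admissible* if it is a sigmoid or the ReLU $[z]_+=\max(z,0)$.

For admissible $\phi$, let $\Sigma$ consist of $0$ and all values of $\phi'$. Define the set of *gains* and its size by
$$G=\{l/h:\ l,h\in\Sigma,\ h>0\},\qquad R=|G|.$$
Since $\phi'$ is continuous outside a finite set, $R$ is finite exactly when $\phi$ is piecewise linear with finitely many pieces. For $g$ and ReLU, $G=\{0,1\}$. Slopes $0,\frac12,1$ give $G=\{0,\frac12,1,2\}$. For tanh, $R=\infty$.

**LSTM, GRU and PRU** are as defined in [1], where the state of an LSTM is its cell vector. We use only the fact that each model contains the update
$$s_t=z_t\tanh(\delta x_t)+(1-z_t)s_{t-1},\qquad z_t=\sigma\big(u(2f_t-1)\big), \tag{1}$$
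for all $u,\delta>0$. Here $\sigma$ is the logistic function. In LSTM, $z_t$ is the input gate and $1-z_t$ is the forget gate.

### 2.1 Related Works

The two-neuron circuit of [1] also carries a real number, so $k$ copies give dimension $2k$ for $g$. Storing a triggered real value, with overwriting, is the "gated working memory" task of Strock, Hinaut and Rougier [2, 3]. They solve it with reservoirs and with a circuit of three tanh units per value. We know of no earlier exact dimension for either vector task.

For deep recurrent networks of unrestricted depth, Song et al. [4] prove the same upper bound on the width for uniform universal approximation for ReLU, tanh, LSTM and GRU. Collins et al. [5] find empirically that common architectures have similar capacities. Our results separate these models in a single layer.

Several ingredients are borrowed. Selecting an input by moving the operating point of a network is familiar in neuroscience [6, 7]. Linearizing an activation with small signals is standard [4, 8]. Our construction places eigenvalues by a rank-one modification of a diagonal matrix, a classical device [9, 10]. It saves dimensions only in an approximate sense, as border rank does in matrix multiplication [11]. The Borsuk–Ulam theorem is a standard source of dimension lower bounds [12].

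## 3 Flagged-Vector Test

**Definition 1 (Flagged-Vector Process).** The process $FV(k,n)$ consists of independent vectors $X_1,\dots,X_n$, uniform on $[-1,1]^k$, and an independent uniform position $L\in\{1,\dots,n\}$. The flag $f_t$ equals $1$ exactly when $t=L$. The *target* is $X_L$.

The output of a network is an affine readout $Y=CS_n+\gamma\in\mathbb R^k$. Its *error* is the maximum of $\|Y-X_L\|_\infty$ over all sample paths. Its *RMS error* is
$$\max_{\ell}\ \Big(\tfrac1k\,\mathbb E\big[\|Y-X_L\|_2^2\ \big|\ L=\ell\big]\Big)^{1/2},$$
which never exceeds its error.

**Definition 2 (FV Test).** A model *passes the FV test* at dimension $K$ if, for every $n$ and every $\varepsilon>0$, some choice of parameters has error at most $\varepsilon$. The parameters include $s_0$, $C$ and $\gamma$.

As in F1B, the parameters may depend on $n$, arithmetic is exact, and the flag may arrive at the last step. A model that passes at dimension $K$ passes at every larger dimension, by leaving neurons unused.

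We also consider two variants.

- In the test with **latency** $T$, only paths with $L\le n-T$ count.
- In the **overwriting** test, any nonempty set of positions may be flagged, and the target is the last flagged vector.

The passage from bits to real values matters, because a bistable neuron can latch a bit [13]. In the $\pm1$ notation of [1], the recursion $s_t=g(2s_{t-1}+x^{\rm I}_t+x^{\rm F}_t+1)$ with $s_0=-1$ ends at the flagged bit. Thus the one-dimensional impossibility statement [1, Theorem 2] needs an extra hypothesis, and we do not use it. For real values, Theorem 1 at $k=1$ gives the separation intended there.

## 4 Theoretical Analysis

### 4.1 Vanilla RNN

**Theorem 1.** *For every admissible activation and every $k\ge1$, the least dimension at which Vanilla RNN passes the FV test is*
$$k+\lceil k/R\rceil ,$$
*where $\lceil k/\infty\rceil$ is read as $1$.*

The constant-factor gap does not require the error to tend to zero.

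**Theorem 2.** *Let $\phi$ be admissible and piecewise linear with $P$ pieces, and put $\tau=1/(2+\max G)$. Suppose that, for some $n\ge2$, a Vanilla RNN of dimension $K$ has RMS error at most $\varepsilon$, where $0<\varepsilon<\tau/2$. Then*
$$K\ \ge\ \Big(1+\frac1R\Big)\Big(1-\frac{4\log(2P)}{\log(\tau/(2\varepsilon))}\Big)\,k .$$

No bound on the weights is assumed. For $g$ and ReLU, a constant-factor gap also survives any fixed amount of extra time before the readout.

**Theorem 3.** *If Vanilla RNN with activation $g$ or ReLU passes the FV test with latency $T$, then $K\ge k+k/(2T+2)$.*

Doubling the state becomes unavoidable if the network must overwrite its memory or recall it exactly.

**Theorem 4.** *Let $\phi$ be admissible.*

*(a) The least dimension at which Vanilla RNN passes the overwriting test is $2k$. If $K<2k$ and $n\ge2$, the error is at least $1$, even with an arbitrary nonlinear readout.*

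*(b) If $K<2k$ and $n\ge2$, no Vanilla RNN has error zero on $FV(k,n)$. Every sequence of such networks with error tending to zero has unbounded parameters.*

Error $1$ is what the constant output $0$ achieves.

**Intuition of the lower bound in Theorem 1.** Let $D_1$ and $D_0$ be the diagonal matrices of the neurons' slopes at a flagged step and at a later unflagged step. Selection requires $CD_1W\approx I$. Memorization requires $CD_0W\approx0$, while $CD_0$ must have rank $k$.

Hence each of the $R+1$ diagonal matrices $D_0$ and $D_1-\rho D_0$ $(\rho\in G)$ has rank at least $k$. Every neuron contributes a zero to at least one of them. Adding the ranks gives $(R+1)k\le RK$.

**Intuition of the upper bound in Theorem 1.** Take one loading neuron and $m\le R$ memorization neurons.

*Noise Suppression ($t<L$).* All neurons are saturated, so the input leaves no trace.

*Feature Loading ($t=L$).* The flag moves memorization neuron $i$ to a point where its slope is $\rho_i$ times the slope it will have afterwards. The loading neuron adds a rank-one correction to the matrix $\operatorname{diag}(\rho_i)$. If the $\rho_i$ are distinct, this one correction can make all $m$ eigenvalues as large as we like.

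*Feature Memorization ($t>L$).* The loading neuron saturates again. Noise still enters the memory, but without amplification, so it is negligible next to the flagged vector.

The gains therefore need not be large. They need only be different.

### 4.2 Gated RNN Models

For comparison, we record the routine vector version of the gated construction in [1].

**Theorem 5.** *For LSTM, GRU and PRU, the least dimension for both the FV test and the overwriting test is $k$.*

## 5 A Worked Example

In place of experiments, we give a circuit that can be checked by hand. It stores two numbers in three ReLU neurons.

Rescale two input coordinates affinely to $\alpha_t,\beta_t\in[1,2]$. Fix $0<\delta<1/n$, start from the zero state, and set
$$
\begin{aligned}
s^0_t&=[\beta_t-2+2f_t]_+,\\
s^1_t&=[s^1_{t-1}+s^0_{t-1}+\delta(\alpha_t-2)+2\delta f_t]_+,\\
s^2_t&=[s^2_{t-1}+s^0_{t-1}+\delta(\alpha_t-2)]_+ .
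\end{aligned}
$$
The state is zero before the flag, and $s_L=(\beta_L,\delta\alpha_L,0)$. For $t>L$, induction gives
$$s^0_t=0,\qquad s^2_t=\beta_L-\delta\sum_{j=L+1}^{t}(2-\alpha_j)>0,\qquad s^1_t=s^2_t+\delta\alpha_L .$$
So for all $t\ge L$, the readout $(s^1_t-s^2_t)/\delta$ equals $\alpha_L$, and the readout $s^0_t+s^2_t$ is within $n\delta$ of $\beta_L$.

**Table 2.** A run with $\delta=0.01$ and $L=2$.

| $t$ | $(\alpha_t,\beta_t)$ | $f_t$ | State | Readout |
|---|---|---|---|---|
| 1 | (1.9, 1.4) | 0 | (0, 0, 0) | – |
| 2 | **(1.3, 1.7)** | 1 | (1.7, 0.013, 0) | (1.3, 1.7) |
| 3 | (1.5, 1.1) | 0 | (0, 1.708, 1.695) | (1.3, 1.695) |
| 4 | (1.2, 2.0) | 0 | (0, 1.700, 1.687) | (1.3, 1.687) |

For general $k$, use one such circuit per pair of coordinates. A leftover coordinate needs only neurons $0$ and $2$, with $\delta=0$. This proves the upper bound $\lceil3k/2\rceil$ for ReLU.

## 6 Concluding Remarks

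When a real vector is written once, a missing gate costs one extra neuron for every $R$ coordinates, and a single neuron in total for tanh. When the vector can be overwritten, it costs a full second copy of the state.

These are statements about expressive power. By Theorem 4(b), going below $2k$ requires parameters that grow with the accuracy, and we make no claim that training finds them. We have not determined the exact dimension for latency $T\ge1$, or for non-saturating activations such as leaky ReLU.

---

# Supplementary Material

## A Lower Bounds

**Lemma 1.** *In any model, error less than $1$ requires $\operatorname{rank}C=k$. For Vanilla RNN with a non-decreasing activation and $n\ge2$, error less than $1/2$ requires $K\ge k+1$.*

*Proof.* Suppose $v^\top C=0$ with $\|v\|_1=1$. Then $v^\top Y$ is constant, while $v^\top X_L$ takes both values $\pm1$. So the error is at least $1$.

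For the second claim, it remains to exclude $K=k$ with $C$ invertible. Let $v^\top$ be the first row of $C^{-1}$, scaled by a positive number so that $\|v\|_1=1$. Then $v^\top Y$ is a non-decreasing function $\psi$ of the final pre-activation of neuron 1.

Feed the vectors $0,\dots,0,x$, with the flag at $n$ or at $n-1$. The two final pre-activations are $\zeta_1+\omega^\top x$ and $\zeta_0+\omega^\top x$. Here $\omega^\top$ is the first row of $W$, and $\zeta_0,\zeta_1$ do not depend on $x$. By monotonicity,
$$\psi(\zeta_1+\omega^\top x)-\psi(\zeta_0+\omega^\top x)$$
cannot take both positive and negative values. But the targets are $x$ and $0$, so this difference is at distance less than $1$ from $v^\top x$. Taking $x=\pm\operatorname{sgn}v$ gives a contradiction. ∎

The next lemma lets us read off approximate matrix identities from a single linear region of the network.

**Lemma 2.** *Let $X$ be uniform on $[-1,1]^k$, let $M\in\mathbb R^{k\times k}$ and $v\in\mathbb R^k$, and let $0<\eta<\tau$. Suppose*
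$$\Pr\big[\|MX-v\|_2\le\eta\sqrt k\big]\ge\alpha>0 .$$
*Then $M$ has at most $\log(4^k/\alpha)/\log(\tau/\eta)$ singular values that are at least $\tau$.*

*Proof.* Let $j$ be the number of such singular values, and put
$$J=\int_{\mathbb R^k}\exp\Big(-\frac{\|x\|_2^2}{2}-\frac{\|Mx-v\|_2^2}{2\eta^2}\Big)\,dx .$$
Completing the square gives
$$J\le(2\pi)^{k/2}\det(I+\eta^{-2}M^\top M)^{-1/2}\le(2\pi)^{k/2}(\eta/\tau)^j .$$
The event in the hypothesis has volume at least $2^k\alpha$, and the integrand is at least $e^{-k}$ on it. Hence $(\tau/\eta)^j\le(e\sqrt{\pi/2})^k/\alpha\le4^k/\alpha$. ∎

### Proof of Theorem 2

We may assume $K<2k$, since otherwise the bound is immediate. Put
$$\alpha=\tfrac12P^{-K},\qquad d=\frac{2k\log(2P)}{\log(\tau/(2\varepsilon))}.$$
Since $P\ge2$, we have $4^k/\alpha\le(2P)^{2k}$. So the bound of Lemma 2 with $\eta=2\varepsilon$ is at most $d$.

Partition $\mathbb R$ into $P$ intervals on which $\phi$ is affine. The *pattern* at time $n$ records the interval containing each neuron's pre-activation. There are at most $P^K$ patterns. For a fixed pattern and flag position,
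$$Y=CD(US_{n-1}+WX_n)+\text{const}, \tag{2}$$
where $D$ is diagonal with entries in $\Sigma$.

Condition on a value of $L$. By Markov's inequality, $\|Y-X_L\|_2\le2\varepsilon\sqrt k$ with probability at least $3/4$. So there is an event of conditional probability at least $\alpha$ on which this inequality holds and the pattern is fixed. Call the event $E_1$ for $L=n$ and $E_0$ for $L=n-1$. Let $D_1$ and $D_0$ be the corresponding slope matrices.

*Selection.* By Fubini's theorem, we can fix $X_1,\dots,X_{n-1}$ so that $E_1$ has probability at least $\alpha$ over $X_n$. By (2) and Lemma 2, the matrix $M_1=CD_1W-I$ has at most $d$ singular values that are at least $\tau$.

*Noise rejection.* Do the same with $E_0$. The target $X_{n-1}$ is now constant, so the same conclusion holds for $M_0=CD_0W$.

*Memorization.* Now fix all vectors except $X_{n-1}$, so that $E_0$ has probability at least $\alpha$ over $X_{n-1}$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $CD_0$. By (2), $\Pi Y$ is a constant $v$ on $E_0$, and so $\|\Pi X_{n-1}-v\|_2\le2\varepsilon\sqrt k$ there. Lemma 2 gives $\operatorname{rank}\Pi\le d$. Therefore
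$$\operatorname{rank}D_0\ge k-d. \tag{3}$$

*Counting.* On a subspace of dimension at least $k-2d$, both $\|M_1x\|_2\le\tau\|x\|_2$ and $\|M_0x\|_2\le\tau\|x\|_2$. For $\rho\in G$ we have $(1+\rho)\tau<1$, so
$$C(D_1-\rho D_0)W=I+M_1-\rho M_0$$
is injective on that subspace. Therefore
$$\operatorname{rank}(D_1-\rho D_0)\ge k-2d\qquad(\rho\in G). \tag{4}$$

For each $i$, either $(D_0)_{ii}=0$ or $(D_1)_{ii}/(D_0)_{ii}\in G$. Thus position $i$ is nonzero in at most $R$ of the $R+1$ diagonal matrices in (3) and (4). Adding their ranks gives $RK\ge(R+1)(k-2d)$, which is the claim. ∎

### Proof of Theorem 3

Take $n=T+2$, so that $L\in\{1,2\}$. Let a pattern now record the intervals at all times $2,\dots,n$. There are at most $3^{K(T+1)}$ patterns. Put $\alpha=3^{-K(T+1)}$ and $\tau=1/3$.

Choose $\eta\in(0,\tau)$ so small that the bound in Lemma 2 is less than $1$, and take a network with error at most $\eta$. For each value of $L$, choose a pattern of conditional probability at least $\alpha$.

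On the pattern for $L=2$,
$$Y=\Phi\,(US_1+WX_2)+c(X_3,\dots,X_n),\qquad \Phi=CD_nUD_{n-1}\cdots UD_2 ,$$
where $c$ is affine and each $D_t$ is diagonal with entries in $\{0,1\}$. The pattern for $L=1$ gives the same form, with matrices $\Phi'$ and $D'_t$.

Apply Lemma 2 three times as in the previous proof: twice with only $X_2$ free, and once, for $L=1$, with only $X_1$ free. This gives, in operator norm,
$$\|\Phi W-I\|<\tfrac13,\qquad\|\Phi'W\|<\tfrac13,\qquad\operatorname{rank}\Phi'=k .$$
So $\Phi$, $\Phi'$ and $\Phi-\Phi'$ all have rank $k$.

Each $D_t$ and $D'_t$ therefore has at most $K-k$ zeros on its diagonal, and so $\operatorname{rank}(D_t-D'_t)\le2(K-k)$. Replacing the $T+1$ diagonal factors one at a time gives
$$k=\operatorname{rank}(\Phi-\Phi')\le2(T+1)(K-k).\qquad∎$$

## B Constructions

Fix $n$ and $0<\varepsilon<1$. The terms $O(\delta)$ and $o(\delta)$ refer to $\delta\to0$ with all earlier choices fixed. They are uniform over sample paths, because inputs are bounded and $n$ is fixed.

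Call a sigmoid *flat* if there is $B>0$ with $\phi(z)=\operatorname{sgn}z$ whenever $|z|\ge B$. Every sigmoid with $R<\infty$ is flat.

**Lemma 3.** *For a flat sigmoid and a positive integer $m\le R$, Vanilla RNN passes the FV test for vectors in $[-1,1]^m$ at dimension $m+1$.*

*Proof.*

*Operating points.* Choose distinct $\rho_1,\dots,\rho_m\in G$, avoiding $1$ if $R=\infty$. Choose points $p_i\ne q_i$ with
$$h_i:=\phi'(p_i)>0,\qquad\phi'(q_i)=\rho_ih_i .$$
Slope $0$ is available because $\phi$ is flat. The two points are automatically distinct unless $\rho_i=1$. In that case $\phi$ is piecewise linear, and we take two points inside one sloping piece. Since $\phi$ is monotone and $\phi'(p_i)>0$,
$$\Delta_i:=\phi(q_i)-\phi(p_i)\ne0 .$$

Next choose $q_0$ with $l_0:=\phi'(q_0)>0$ and with $\eta:=1-\phi(q_0)\in(0,\frac12]$ so small that
$$\frac{2|\Delta_i|}{\eta h_i}\ge B+1+|p_i|+\frac2{h_i}\qquad(1\le i\le m). \tag{5}$$
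This is possible because, for every $\eta_0>0$, the function $\phi$ is nonconstant on the interval where $1-\eta_0<\phi<1$.

*Input matrix.* Choose distinct $\lambda_1,\dots,\lambda_m$, all larger than $2n/\varepsilon$ and than every $\rho_i$. Put
$$\Lambda=\operatorname{diag}(\lambda_j),\qquad A_{ij}=\frac1{\rho_i-\lambda_j}.$$
The Cauchy matrix $A$ is invertible, since the $\rho_i$ are distinct and the $\lambda_j$ are distinct. The identity $\rho_iA_{ij}-1=A_{ij}\lambda_j$ reads
$$\operatorname{diag}(\rho_i)\,A-\mathbf 1\mathbf 1^\top=A\Lambda. \tag{6}$$

*Network.* For $s=(s^0,\dots,s^m)$, define the affine functions
$$\theta(s)=\frac{1-s^0}{\eta},\qquad\mu^i(s)=\frac{s^i-\phi(p_i)}{\Delta_i}-\theta(s)\quad(1\le i\le m).$$
The state update is
$$
\begin{aligned}
s^0_t&=\phi\Big(2(B+1)s^0_{t-1}-\frac{\eta\delta}{l_0}\mathbf 1^\top x_t+w_0f_t\Big),\\
s^i_t&=\phi\Big(p_i+\frac{\Delta_i}{h_i}\big(\mu^i(s_{t-1})+\delta(Ax_t)^i\big)+w_if_t\Big).
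\end{aligned}
$$
The initial state is $\bar s=(-1,-\operatorname{sgn}\Delta_1,\dots,-\operatorname{sgn}\Delta_m)$. Choose $w_0,\dots,w_m$ so that state $\bar s$, input $x=0$ and flag $1$ produce the pre-activations $q_0,\dots,q_m$. These weights do not depend on $\delta$.

*Noise Suppression ($t<L$).* From state $\bar s$, neuron $0$ has pre-activation $-2(B+1)+O(\delta)$. Neuron $i\ge1$ has pre-activation
$$p_i+\frac{\bar s^i-\phi(p_i)}{h_i}-\frac{2\Delta_i}{\eta h_i}+O(\delta).$$
For small $\delta$, (5) shows that this has sign $-\operatorname{sgn}\Delta_i$ and magnitude at least $B$. So the state remains exactly $\bar s$.

*Feature Loading ($t=L$).* Expanding $\phi$ at $q_0,\dots,q_m$ gives
$$\theta(s_L)=1+\delta\,\mathbf 1^\top x_L+o(\delta),\qquad\frac{s^i_L-\phi(p_i)}{\Delta_i}=1+\delta\rho_i(Ax_L)^i+o(\delta).$$
By (6), $\mu(s_L)=\delta A\Lambda x_L+o(\delta)$.

*Feature Memorization ($t>L$).* Since $s^0_L\ge\frac12-O(\delta)$, the next pre-activation of neuron $0$ is at least $B$ for small $\delta$. By induction, $s_t^0=1$ and $\theta(s_t)=0$ for all $t>L$. Expanding $\phi$ at each $p_i$ gives, again by induction, $\mu(s_t)=O(\delta)$ and
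$$\mu(s_t)=\mu(s_{t-1})+\delta Ax_t+o(\delta).$$

*Readout.* For every $L\le n$, the affine readout $Y=\delta^{-1}\Lambda^{-1}A^{-1}\mu(s_n)$ satisfies
$$Y=x_L+\Lambda^{-1}\sum_{t>L}x_t+o(1).$$
The middle term has sup norm at most $\varepsilon/2$. Taking $\delta$ small finishes the proof. ∎

**Lemma 4.** *For a sigmoid that is not flat, Vanilla RNN passes the FV test at dimension $k+1$.*

*Proof.* One of the limits $\pm1$ is never attained. By the mean value theorem, $\phi$ has arbitrarily small positive slopes in that tail. Choose $q$ with $l=\phi'(q)>0$, and then $p$ with $0<h=\phi'(p)<\varepsilon l/(2n)$. As before, $\Delta=\phi(q)-\phi(p)\ne0$.

For $\eta\in(0,\frac12]$, define $\theta$ and $\mu^i$ as in Lemma 3, using $p$ and $\Delta$ for every $i$. Neurons $1,\dots,k$ start at $\bar s=-\operatorname{sgn}\Delta$ and obey
$$s^i_t=\phi\Big(p+\frac\Delta h\,\mu^i(s_{t-1})+\frac{\Delta\delta}{l}\,x^i_t+wf_t\Big),\qquad w=q-p-\frac{\bar s-\phi(p)}h+\frac{2\Delta}{\eta h}.$$

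Suppose first that neuron $0$ takes the ideal values $-1$, $1-\eta$ and $1$ for $t<L$, $t=L$ and $t>L$. Then $\theta$ takes the values $2/\eta$, $1$ and $0$.

Before the flag, every memorization neuron has pre-activation $-2\Delta/(\eta h)$ plus a term bounded independently of $\eta$. So $s^i_{L-1}\to\bar s$ uniformly as $\eta\to0$. At the flag, its pre-activation is
$$q+\frac{s^i_{L-1}-\bar s}{h}+\frac{\Delta\delta}{l}\,x^i_L .$$
From then on, $\mu^i(s_t)$ is a continuous function of $s^i_{L-1}$ and the inputs, and this function does not involve $\eta$. In the uniform limit $\eta\to0$, expansion at $q$ and at $p$ gives
$$\mu(s_L)=\delta x_L+o(\delta),\qquad\mu(s_t)=\mu(s_{t-1})+\delta\frac hl\,x_t+o(\delta)\quad(t>L).$$
Choose $\delta$ small and then $\eta$ small. The readout $Y=\mu(s_n)/\delta$ then has error at most $3\varepsilon/4$.

It remains to implement neuron $0$. Choose $q_0$ with $\phi(q_0)=1-\eta$. For large $u$, put $c=\phi(-u/2)$, start at $s^0_0=c$, and set
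$$s^0_t=\phi\big(u(s^0_{t-1}-c-\tfrac12)+(\tfrac u2+q_0)f_t\big).$$
This neuron equals $c$ before the flag and $1-\eta$ at the flag. Once $u$ is large enough that $c\le-\frac12$ and $\phi(u/2)\ge\frac12$, induction shows that it is at least $\phi(u/2)$ afterwards.

As $u\to\infty$, neuron $0$ therefore converges uniformly to its ideal values. The parameters of the other neurons and of the readout do not involve $u$. By continuity, the error is at most $\varepsilon$ for large $u$. ∎

### Proof of Theorem 1

*Lower bound.* If $R=\infty$, apply Lemma 1. Otherwise let $\varepsilon\to0$ in Theorem 2. This gives $K\ge k+k/R$, and $K$ is an integer.

*Upper bound.* Section 5 treats ReLU. For a flat sigmoid, split the coordinates into $\lceil k/R\rceil$ blocks of size at most $R$, and apply Lemma 3 to each block. Every other sigmoid has $R=\infty$ and is covered by Lemma 4. ∎

## C Overwriting and Gated Models

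### Proof of Theorem 4

*Lower bounds.* Let $K<2k$ and $n\ge2$. Let $s(a)$ be the state after $n-2$ unflagged zero vectors followed by the flagged vector $a$. The map
$$Z(a,x)=Us(a)+Wx$$
is continuous from $[-1,1]^{2k}$ to $\mathbb R^K$.

The Borsuk–Ulam theorem states that every continuous map from the sphere $S^{2k-1}$ to $\mathbb R^{2k-1}$ identifies two antipodal points. Radial projection identifies that sphere with the boundary of the cube and preserves antipodes. So there is a pair $(a,x)$ with
$$Z(a,x)=Z(-a,-x),\qquad\max(\|a\|_\infty,\|x\|_\infty)=1 .$$
For either value of the last flag, the paths ending in $(a,x)$ and $(-a,-x)$ reach the same final state. Their targets are $\pm a$ if that flag is $0$, and $\pm x$ if it is $1$. Every readout therefore has error at least $1$ in the overwriting test.

For (b), suppose that the error on $FV(k,n)$ is zero. The paths with last flag $0$ force $a=0$. Hence $x\ne0$ and $Wx=0$. But then the two paths $0,\dots,0,\pm x$, flagged only at time $n$, have the same output, a contradiction. Finally, the error is continuous in the parameters. A bounded sequence with error tending to zero would therefore have a limit point with error zero.

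*Upper bound in (a).* It suffices to handle one coordinate with two neurons. We use a two-unit variant of the saturation circuit in [3]. Let $c=\lim_{z\to-\infty}\phi(z)$, choose $p$ with $h=\phi'(p)>0$, and define the readout
$$y(s)=\frac{s^1+s^2-\phi(p)-c}{h\delta}.$$
Start at $(c,\phi(p))$, and set
$$s^1_t=\phi\big(p+\delta x_t-u(1-f_t)\big),\qquad s^2_t=\phi\big(p+\delta\,y(s_{t-1})-uf_t\big).$$
As $u\to\infty$, the update converges uniformly on bounded sets, and so do its $n$-step compositions. In the limit, a flagged step sets $y$ to $\psi_\delta(x_t)$, and an unflagged step replaces $y$ by $\psi_\delta(y)$, where
$$\psi_\delta(v)=\frac{\phi(p+\delta v)-\phi(p)}{h\delta}.$$
As $\delta\to0$, $\psi_\delta$ tends to the identity uniformly on bounded sets. Choosing $\delta$ small and then $u$ large gives any prescribed accuracy. ∎

### Proof of Theorem 5

Lemma 1 gives $K\ge k$ for both tests, since the overwriting test includes all paths with one flag.

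For the upper bound, use update (1) with $s_0=0$ and readout $Y=s_n/\delta$. As $u\to\infty$, the output converges uniformly to $\tanh(\delta x)/\delta$, where $x$ is the last flagged vector. This tends uniformly to $x$ as $\delta\to0$. ∎
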